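\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[plain]{algorithm}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt,topsep=3pt}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\by}[2]{\stackrel{\text{(#1)}}{#2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Harmonic Law for Softmax Policy Gradient on Switching Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how unlikely softmax policy gradient can make one of $k \geq 3$ actions when the rewards are allowed to change.
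For every constant learning rate, the smallest probability reachable in $n$ rounds has order $n^{-(1 + 1/2 + \cdots + 1/(k-1))}$.
We also show that after $n$ rounds made up of $m$ stationary phases, the worst-case time needed to find the unique optimal action of a new bandit with positive means
is $\tilde\Theta((mn)^{(k-1)/2})$ for all $1 \leq m \leq n$.
\end{abstract}

\section{Introduction}

A learner chooses among $k \geq 3$ actions. In round $t$ it holds logits $\theta_t \in \R^k$, draws an action $A_t$ from the softmax distribution
$\pi_{t,a} \propto \exp(\theta_{t,a})$, receives a reward $Y_t \in [0,1]$ and takes the step in Algorithm~\ref{alg:pg}.

\begin{algorithm}[h!]
\centering
\fbox{\parbox{11cm}{
\textbf{input:} learning rate $\eta > 0$; initial logits $\theta_1 = 0$ \\
\textbf{for} $t = 1, 2, \ldots$ \\
\hspace*{1.5em} play $A_t \sim \pi_t$ and receive $Y_t$ \\
\hspace*{1.5em} set $\theta_{t+1,a} = \theta_{t,a} + \eta Y_t (\mathbf 1_{A_t = a} - \pi_{t,a})$ for every $a$
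}}
\caption{Softmax policy gradient.}
\label{alg:pg}
\end{algorithm}

\citet{L26b} starts his regret analysis on a fixed bandit from two facts: the logits sum to zero, and each of them stays above $-\log(n/\delta)$ for $n$ rounds
with probability at least $1 - \delta$. Neither proof uses that the bandit is fixed. Together they show that, whatever the rewards do, no probability falls below
order $n^{-k}$. On a fixed bandit the natural scale is $1/n$.
How unlikely can changing rewards really make an action, and what does this cost the learner later?

A \emph{history} is a rule that, before each of the rounds $1,\ldots,n$, uses the past actions and rewards to choose a reward distribution on $[0,1]$ for every action.
Let $\mu_t \in [0,1]^k$ be the vector of means in round $t$. The history is \emph{$m$-phase} if $\mu_t$ changes at most $m-1$ times.
Thus a stochastic bandit is $1$-phase and every history is $n$-phase.
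Throughout, $n \geq 3$ and $1 \leq m \leq n$, while $\eta > 0$ and $\delta \in (0,1)$ are arbitrary.
The positive constants $c$ and $C$ may change from line to line, and $C_0$ is fixed in Lemma~\ref{lem:stack}. They depend only on $k$, $\eta$ and $\delta$.
The answer to the first question is given by the harmonic numbers $H_j = \sum_{i=1}^j 1/i$.

\begin{theorem}\label{thm:harmonic}
For every sequence of actions and rewards, $\pi_{t,a} \geq k^{-1}(k e^{2\eta} t)^{-H_{k-1}}$ for all $t$ and $a$.
Conversely, for every $n$ there is a history under which $\pi_{n+1,1} \leq C n^{-H_{k-1}}$ with probability at least $1 - \delta$.
\end{theorem}

Attaining this bound takes many changes, and the next theorem says how many. Let $\beta = H_{k-1} - 1/2$.

\begin{theorem}\label{thm:phases}
Each of the following bounds holds with probability at least $1 - \delta$.
\begin{enumerate}
\item Under every $m$-phase history, $\min_{t \leq n+1} \min_a \pi_{t,a} \geq c n^{-1/2} (\sqrt{mn} \log n)^{-\beta}$.
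\item If $m \geq C_0 \log n$, then under some $m$-phase history, $\pi_{n+1,1} \leq C n^{-1/2} (\sqrt{mn})^{-\beta}$.
\end{enumerate}
\end{theorem}

For the second question, suppose that from round $n+1$ onwards the rewards come from a fixed bandit with means $\nu_1 \geq \cdots \geq \nu_k > 0$.
Suppose it has $k^\star$ optimal actions and $d = k - k^\star \geq 2$ suboptimal ones. With $\pi_t^\star = \sum_{a \leq k^\star} \pi_{t,a}$, the \emph{recovery time} is
\[
T = \min\{t \geq 1 : \pi^\star_{n+t} \geq 1/2\} \,.
\]
In statements about $T$, the constants $c$ and $C$ may also depend on $\nu$.

\begin{theorem}\label{thm:recovery}
Each of the following bounds holds with probability at least $1 - \delta$.
\begin{enumerate}
\item After every $m$-phase history, $T \leq C \min(n, \sqrt{mn} \log n)^{d}$.
\item If $k > 2k^\star$ or $m \geq C_0 \log n$, then after some $m$-phase history, $T \geq c (\sqrt{mn} / \log^3 n)^{d}$.
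\end{enumerate}
\end{theorem}

With a unique optimal action the condition $k > 2k^\star$ always holds. The worst-case recovery time is then $\tilde\Theta(n^{(k-1)/2})$ after a single stochastic bandit
and $\tilde\Theta(n^{k-1})$ after an unrestricted history. In particular, once $k \geq 4$, undoing the training on one bandit can take polynomially longer than the training itself.
Small probabilities do not account for this delay, since the exponent in Theorem~\ref{thm:harmonic} is only about $\log k$.

\paragraph{Additional notation}
Write $\E_t$ for the expectation given the first $t$ rounds, which determine $\theta_{t+1}$ and $\mu_{t+1}$.
For $x \in \R^k$ and nonempty $S \subset [k] = \{1,\ldots,k\}$, let $x(S) = \sum_{a \in S} x_a$ and $\bar x(S) = x(S)/|S|$.
The normaliser is $W_t = \sum_a \exp(\theta_{t,a})$, the expected reward is $v_t = \langle \pi_t, \mu_t \rangle$ and the mass outside the most likely action is $q_t = 1 - \max_a \pi_{t,a}$.
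Let $S_j = \{k-j+1,\ldots,k\}$, so that $S_d$ consists of the suboptimal actions of the final bandit, and let $\Dmin = \nu_1 - \nu_{k^\star+1}$.
The updates sum to zero over the actions, so $\theta_t([k]) = 0$ for all $t$.

\section{Proofs of Theorems~\ref{thm:harmonic}--\ref{thm:recovery}}

A logit can only fall while its action has appreciable probability. The most effective way to spread the logits is therefore to keep the leading actions tied
and to drop them one at a time. Sampling noise works against ties, so the history must either pay small rewards or change often to restore them.
The following quantities measure how much reward is paid while a tie lasts.

\begin{definition}
For $j \in [k-1]$, let $B_j = 1 + \sum_{t=1}^n Y_t q_t^{1 - 1/j}$ and $L_j = \log(k e^{2\eta} B_j)$.
\end{definition}

Note that $n + 1 \geq B_1 \geq B_2 \geq \cdots \geq 1$.
Our first lemma controls the logits by these quantities on every sample path. It and the other lemmas are proved in Sections~\ref{sec:range}--\ref{sec:convert}.

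\begin{lemma}\label{lem:range}
For any $n \geq 0$, any actions and rewards, $t \leq n+1$ and $S \subset [k]$ with $|S| = j \in [k-1]$,
\begin{enumerate}
\item $\bar\theta_t(S) \leq \sum_{i=j}^{k-1} L_i / (i+1)$;
\item $\bar\theta_t(S) - \max_{a \notin S} \theta_{t,a} \leq L_j$;
\item $\|\theta_t\|_\infty \leq \max_a \theta_{t,a} - \min_a \theta_{t,a} \leq L_1/2 + \beta L_2 \leq H_{k-1} \log(k e^{2\eta}(n+1))$.
\end{enumerate}
\end{lemma}

The second lemma says that each phase can sustain ties only to a polylogarithmic extent, no matter how small its gaps are.

\begin{lemma}\label{lem:budget}
If $N \geq 3$ and $\mu_t$ changes at most $m-1$ times during rounds $s,\ldots,N$, then
\[
\E\Big[\sum_{t=s}^N v_t^2 q_t\Big] \leq C m \log^2 N \,.
\]
\end{lemma}

The next two lemmas provide the extremal histories. Let $Z_{t,j} = \bar\theta_t(S_j) - \theta_{t,k-j}$.

\begin{lemma}\label{lem:stack}
There are constants $C_0$ and $c \leq 1$ such that, whenever $C_0 \log n \leq m \leq n$, some $m$-phase history satisfies with probability at least $1 - \delta$
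\[
Z_{n+1,1} \geq \log(cn) \qquad \text{and} \qquad Z_{n+1,j} \geq \log(c\sqrt{mn}) \geq 0 \quad \text{for } 2 \leq j \leq k-1 \,.
\]
\end{lemma}

\begin{lemma}\label{lem:single}
If $k > 2k^\star$, then some $1$-phase history satisfies $\bar\theta_{n+1}(S_d) - \max_{a \leq k^\star} \theta_{n+1,a} \geq \log(c \sqrt n)$ with probability at least $1 - \delta$.
\end{lemma}

The last lemma converts information about the history into bounds on the recovery time.

\begin{lemma}\label{lem:convert}
For every history the following hold.
\begin{enumerate}
\item With probability at least $1 - \delta$, $T \leq C \max_{j \in [d]} B_j^j$.
\item Let $\Gamma \in (0,n]$ and let $E$ be the event that $\bar\theta_{n+1}(S_d) - \max_{a \leq k^\star} \theta_{n+1,a} \geq \log \Gamma$.
Then $\bbP(E \text{ and } T < c(\Gamma / \log^2 n)^d) \leq \delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:harmonic} and \ref{thm:phases}]
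We have $\pi_{t,a} \geq k^{-1} \exp(\min_b \theta_{t,b} - \max_b \theta_{t,b})$, so Lemma~\ref{lem:range}(iii) with $n = t-1$ gives the first part of Theorem~\ref{thm:harmonic}.
Under an $m$-phase history, Cauchy--Schwarz and Lemma~\ref{lem:budget} give
\begin{align}
\E[B_2] = 1 + \E\Big[\sum_{t=1}^n v_t \sqrt{q_t}\Big] \leq 1 + \Big(n\, \E\Big[\sum_{t=1}^n v_t^2 q_t\Big]\Big)^{1/2} \leq C \sqrt{mn} \log n \,.
\label{eq:B2}
\end{align}
Theorem~\ref{thm:phases}(i) follows from Markov's inequality, $B_1 \leq n+1$ and Lemma~\ref{lem:range}(iii).

For the converses, note that $\bar\theta_t(S_l) - \bar\theta_t(S_{l+1}) = Z_{t,l}/(l+1)$. Hence, for $1 \leq j \leq i \leq k-1$,
\begin{align}
\bar\theta_t(S_j) - \theta_{t,k-i} = Z_{t,i} + \sum_{l=j}^{i-1} \frac{Z_{t,l}}{l+1} \,.
\label{eq:telescope}
\end{align}
Take $j = 1$ and $i = k-1$. On the event in Lemma~\ref{lem:stack},
\[
-\log \pi_{n+1,1} \geq \theta_{n+1,k} - \theta_{n+1,1} \geq \tfrac12 \log(cn) + \beta \log(c\sqrt{mn}) \,,
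\]
which is Theorem~\ref{thm:phases}(ii). The case $m = n$ gives the second part of Theorem~\ref{thm:harmonic}, after enlarging $C$ to cover the finitely many $n < C_0 \log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
We use the lemmas with $\delta/2$ in place of $\delta$. Let $K = \min(n, \sqrt{mn}\log n)$.
By \eqref{eq:B2} and $B_2 \leq n+1$, with probability at least $1 - \delta/2$ we have $B_j \leq CK$ for all $j \geq 2$.
Also $B_1 \leq n+1 \leq 2K^d$ because $d \geq 2$. Part (i) now follows from Lemma~\ref{lem:convert}(i).

For (ii), suppose first that $m \geq C_0 \log n$. By Lemma~\ref{lem:stack} and \eqref{eq:telescope} with $j = d$, the event $E$ of Lemma~\ref{lem:convert}(ii)
with $\Gamma = c\sqrt{mn}$ has probability at least $1 - \delta/2$.
If instead $m < C_0 \log n$ and $k > 2k^\star$, then Lemma~\ref{lem:single} gives the same conclusion with $\Gamma = c\sqrt n \geq c \sqrt{mn/(C_0 \log n)}$.
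In both cases Lemma~\ref{lem:convert}(ii) completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:range}}\label{sec:range}

Fix $S$ with $|S| = j$ and let $G_t = \exp(\bar\theta_t(S))/W_t$, which is the geometric mean of $(\pi_{t,a})_{a \in S}$.
At least $j-1$ of these probabilities are at most $q_t$, so
\begin{align}
G_t \leq q_t^{1 - 1/j} \qquad \text{and hence} \qquad \sum_{t=1}^n Y_t G_t \leq B_j - 1 \,.
\label{eq:G}
\end{align}
Let $x_t = Y_t \pi_t(S^c) \in [0,1]$. Because $Y_t \geq 0$, in round $t$ the sum $\theta_t(S)$ rises by at most $\eta x_t$ and each logit outside $S$ falls by at most $\eta x_t$.
Moreover, by convexity of the exponential, for any positive sequence $(M_t)$,
\begin{align}
\log M_{t+1} - \log M_t \leq 2\eta x_t \qquad \text{implies} \qquad M_{t+1} - M_t \leq e^{2\eta} x_t M_t \,.
\label{eq:step}
\end{align}

For (i), let $U_i$ be the maximum of $\bar\theta_t(S')$ over $t \leq n+1$ and $|S'| = i$. Then $U_i \geq 0$ and $U_k = 0$.
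The sequence $M_t = \exp((j+1)\bar\theta_t(S))$ satisfies
\[
M_{t+1} - M_t \by{a}{\leq} e^{2\eta} Y_t \sum_{b \notin S} \pi_{t,b} M_t
\by{b}{=} e^{2\eta} Y_t G_t \sum_{b \notin S} \exp\big(\theta_t(S \cup \{b\})\big)
\leq k e^{2\eta} Y_t G_t\, e^{(j+1) U_{j+1}} \,,
\]
where (a) follows from \eqref{eq:step} because $(j+1)/j \leq 2$, and (b) holds because $(j+1)\bar\theta_t(S) = \theta_t(S) + \bar\theta_t(S)$.
Summing over $t$, using \eqref{eq:G} and maximising over $S$ gives
\[
e^{(j+1)U_j} \leq 1 + k e^{2\eta} (B_j - 1) e^{(j+1)U_{j+1}} \leq e^{L_j + (j+1) U_{j+1}} \,.
\]
Therefore $U_j \leq U_{j+1} + L_j/(j+1)$, and (i) follows by downward induction on $j$.

For (ii), take instead $M_t = \exp(\bar\theta_t(S)) / \sum_{a \notin S} \exp(\theta_{t,a}) = G_t / \pi_t(S^c)$.
By \eqref{eq:step}, $M_{t+1} - M_t \leq e^{2\eta} Y_t G_t$. Since $M_1 \leq 1$, \eqref{eq:G} gives $M_t \leq e^{2\eta} B_j$.
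The claim follows because the denominator of $M_t$ is at most $k \exp(\max_{a \notin S} \theta_{t,a})$.

For (iii), the logits sum to zero, which gives the first inequality and also $-\min_a \theta_{t,a} \leq (k-1) U_{k-1}$.
By (i) and because $L_i \leq L_2$ for $i \geq 2$,
\[
\max_a \theta_{t,a} - \min_a \theta_{t,a} \leq U_1 + (k-1) U_{k-1}
\leq \frac{L_1}{2} + \Big(H_k - \frac32\Big) L_2 + \Big(1 - \frac1k\Big) L_2 = \frac{L_1}{2} + \beta L_2 \,.
\]
Finally, $L_2 \leq L_1 \leq \log(k e^{2\eta}(n+1))$.

\section{Proof of Lemma~\ref{lem:budget}}\label{sec:budget}

By Lemma~\ref{lem:range}(iii), $\|\theta_t\|_\infty \leq \Lambda$ for all $t \leq N+1$, where $\Lambda = H_{k-1}\log(k e^{2\eta}(N+1))$.
We use this confinement twice, first to bound the total drift and then to bound the total noise.
Let $D_t = \theta_{t+1} - \theta_t$ and $g_t = \sum_{a < b} \pi_{t,a} \pi_{t,b} |\mu_{t,a} - \mu_{t,b}|$. Then
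\begin{align}
\E_{t-1}[D_{t,a}] = \eta \pi_{t,a} (\mu_{t,a} - v_t) = \eta \sum_b \pi_{t,a}\pi_{t,b} (\mu_{t,a} - \mu_{t,b})
\quad \text{and} \quad
\sum_a \pi_{t,a} |\mu_{t,a} - v_t| \leq 2 g_t \,.
\label{eq:drift}
\end{align}
Define the ranks $r_{t,a} = |\{b : \mu_{t,b} \leq \mu_{t,a}\}|$. If $\mu_{t,a} > \mu_{t,b}$, then $r_{t,a} \geq r_{t,b} + 1$. Hence
\[
\E_{t-1}[\langle r_t, D_t \rangle] = \eta \sum_{a < b} \pi_{t,a}\pi_{t,b} (r_{t,a} - r_{t,b})(\mu_{t,a} - \mu_{t,b}) \geq \eta g_t \,.
\]
The ranks are constant within a phase, so on every path the sum of $\langle r_t, D_t \rangle$ over a phase telescopes to at most $2k^2 \Lambda$. Therefore
\begin{align}
\E\Big[\sum_{t=s}^N g_t\Big] \leq \frac{2 m k^2 \Lambda}{\eta} \,.
\label{eq:g}
\end{align}
Now let $\ell_t$ be a most likely action in round $t$. Then
\begin{align*}
\E_{t-1}[\|\theta_{t+1}\|_2^2] - \|\theta_t\|_2^2
&\by{a}{\geq} -4\eta\Lambda g_t + \E_{t-1}[\|D_t\|_2^2]
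\by{b}{\geq} -4\eta\Lambda g_t + \frac{\eta^2}{4} \sum_{a \neq \ell_t} \pi_{t,a} \mu_{t,a}^2 \\
&\by{c}{\geq} -(4\eta\Lambda + \eta^2) g_t + \frac{\eta^2}{4} v_t^2 q_t \,,
\end{align*}
where (a) follows from \eqref{eq:drift}. For (b), an action $a \neq \ell_t$ has $\pi_{t,a} \leq 1/2$, so playing it moves its logit by at least $\eta Y_t/2$,
and its reward has second moment at least $\mu_{t,a}^2$. Step (c) uses $\mu_{t,a}^2 \geq v_t^2 - 2|\mu_{t,a} - v_t|$ and \eqref{eq:drift}.
Sum over $t$ and take expectations. The left-hand side is then at most $k\Lambda^2$, and \eqref{eq:g} together with $\Lambda \leq C \log N$ gives the result.

\section{Proof of Lemma~\ref{lem:stack}}\label{sec:stack}

We begin with a calculation that is also used in the next section. For a set $S$, measure the departure from a tie by
$u_t = (\theta_{t,a} - \bar\theta_t(S))_{a \in S}$ and $Q_t = \|u_t\|_2^2$.
The increment $u_{t+1} - u_t$ is an orthogonal projection of $\theta_{t+1} - \theta_t$, so its norm is at most $\sqrt 2 \eta Y_t$.
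Since $u_t$ sums to zero, when $A_t \in S$ we have
\begin{align}
Q_{t+1} - Q_t \leq 2\eta Y_t (u_{t,A_t} - z_t) + 2\eta^2 Y_t^2 \,, \qquad \text{where} \quad z_t = \sum_{a \in S} \pi_{t,a} u_{t,a} \,.
\label{eq:Q}
\end{align}
Here $z_t \geq 0$, because it is a positive multiple of $\sum_{a \in S} u_{t,a}(\exp(u_{t,a}) - 1)$.

\paragraph{The history}
Split the $n$ rounds into $k-1$ consecutive stages, each of length at least $N = \lfloor n/(k-1) \rfloor$, and label them in order $j = k-1, \ldots, 1$. In stage $j$ let $S = S_j$.
Let $y = \min(1, 1/(2k\eta))$, and let $\alpha \in (0,1]$ be a constant chosen below.
Put $\epsilon_1 = y$ and $\epsilon_j = \alpha y \sqrt{m/n}$ for $j \geq 2$. The rewards in round $t$ of stage $j$ are deterministic:
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item If $Q_t \leq 1$, every action in $S$ pays $\epsilon_j$ and all other actions pay $0$.
\item If $Q_t > 1$, the action in $S$ with the smallest logit (and smallest index among these) pays $y$ and all other actions pay $0$.
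The round is a \emph{correction} if the paying action is played.
\end{itemize}
We will show that this rule uses at most $m$ phases with probability at least $1 - \delta/2$.
The history in the lemma follows the rule until its $m$th phase begins and keeps those rewards from then on.
It agrees with the rule on that event, so it is enough to analyse the rule.

\paragraph{Counting the phases}
A vector in $\R^j$ with sum zero and smallest entry $-x$ has squared norm at most $j(j-1)x^2$.
In a correction we therefore have $u_{t,A_t} \leq -1/k$, and \eqref{eq:Q} gives $Q_{t+1} - Q_t \leq -\eta y/k$.
In the other rounds with $Q_t > 1$ nothing moves. If $Q_t \leq 1$, then $\|u_{t+1}\|_2 \leq 1 + \sqrt2 \eta y \leq 2$.
Removing an action from $S$ does not increase $Q_t$. Hence $\|u_t\|_2 \leq 2$ at all times.
When $Q_t \leq 1$ we also have $z_t \leq \pi_t(S)$, and so by \eqref{eq:Q},
\[
\E_{t-1}[Q_{t+1} - Q_t] \leq 2\eta\epsilon_j \pi_t(S^c) z_t + 2\eta^2\epsilon_j^2
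\leq 2\,\E_{t-1}[\theta_{t+1}(S) - \theta_t(S)] + 2\eta^2\epsilon_j^2 \,.
\]
Only actions in $S$ are paid, so $\theta_t(S)$ is nondecreasing during the stage. By Lemma~\ref{lem:range}(iii) its total increase is at most $C \log n$.
Since $Q_t$ starts the stage at most $4$ and is nonnegative, the number $J_j$ of corrections in a stage $j \geq 2$ satisfies
\[
\frac{\eta y}{k}\, \E[J_j] \leq 4 + C \log n + 2\eta^2 \alpha^2 m \,.
\]
In stage $1$ we have $Q_t = 0$, so $J_1 = 0$.
Within a stage the rewards change only after a correction or when $Q_t \leq 1 < Q_{t+1}$, and any two changes of the second kind are separated by a correction.
Thus stage $j$ has at most $2J_j + 2$ phases, and the expected total number of phases is at most $C_1(\log n + \alpha^2 m)$, where $C_1$ depends only on $k$ and $\eta$.
Choose $\alpha$ with $C_1 \alpha^2 \leq \delta/4$ and take $C_0 \geq 4C_1/\delta$. By Markov's inequality there are at most $m$ phases with probability at least $1 - \delta/2$.

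\paragraph{Growth of the gaps}
An action in $S$ has logit at most $\bar\theta_t(S) + 2$, and once it leaves $S$ its logit never rises.
The average $\bar\theta_t(S)$ is nondecreasing within a stage and falls by at most $2$ when the stage changes.
Hence every logit is at most $\bar\theta_t(S) + 2k$. With $p_0 = e^{-2k-2}/k$, throughout stage $j$ we therefore have
\[
\pi_{t,a} \geq p_0 \quad \text{for all } a \in S \qquad \text{and} \qquad \pi_{t,k-j} \geq p_0 \exp(-Z_{t,j}) \,.
\]
From the start of stage $j$ onwards only actions in $S_j$ are paid, so $Z_{t,j}$ is nondecreasing.
In each round of stage $j$ the reward is at least $\epsilon_j$ with conditional probability at least $p_0$.
When that happens, $Z_{t,j}$ rises by at least $\eta\epsilon_j \pi_{t,k-j}$, so $\exp(Z_{t,j})$ rises by at least $\eta \epsilon_j p_0$.
By Chernoff's bound, with probability at least $1 - k\exp(-p_0 N/8)$ every stage contains at least $p_0 N/2$ such rounds. On this event,
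\[
\exp(Z_{n+1,j}) \geq \eta \epsilon_j p_0^2 N / 2 \qquad \text{for all } j \in [k-1] \,.
\]
For $n \geq k$ and a suitable $c \leq 1$, the right-hand side is at least $cn$ when $j = 1$ and at least $c\sqrt{mn}$ when $j \geq 2$.
Since $n \geq m \geq C_0$, enlarging $C_0$ ensures that $n \geq k$, $c\sqrt{mn} \geq 1$ and $k \exp(-p_0N/8) \leq \delta/2$. This completes the proof.

\section{Proof of Lemma~\ref{lem:single}}\label{sec:single}

Let $S = S_d$. Every action in $S$ pays $\alpha/\sqrt n$ and every other action pays $0$, where $\alpha \in (0,1]$ is chosen below.
Write $h = \eta\alpha/\sqrt n$. No corrections are available now, so we must show that the tie on $S$ survives by itself.

The logits move only in \emph{paid} rounds, meaning those with $A_t \in S$. Run the algorithm on this bandit forever, and in this section index all quantities by the number $i \geq 0$ of paid rounds so far.
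The logits outside $S$ remain equal to one another. Let $Z_i$ be $\bar\theta_i(S)$ minus their common value.
Since the logits sum to zero, $Z_i = \theta_i(S) k/(d k^\star)$. Hence $Z_0 = 0$ and
\begin{align}
Z_{i+1} - Z_i = \frac{h k}{d k^\star}\, \pi_i(S^c) \in [0, 2\eta] \,.
\label{eq:Z}
\end{align}
In particular, $Z_{i+1}$ is determined by the first $i$ paid rounds.

Because $k > 2k^\star$, there is a $\rho \in (0,1]$ with $\gamma = 2e^{\rho} k^\star/k < 1$.
Define $u_i$ and $Q_i$ as in Section~\ref{sec:stack} and let $\sigma = \min\{i : Q_i > \rho^2\}$.
The next paid action has law $p_{i,a} \propto \exp(u_{i,a})$ on $S$. For $i < \sigma$,
\[
\langle p_i, u_i \rangle = \frac{\sum_{a \in S} u_{i,a} (\exp(u_{i,a}) - 1)}{\sum_{a \in S} \exp(u_{i,a})} \leq \frac{e^\rho Q_i}{d} \,,
\]
since the denominator is at least $d$ by Jensen's inequality. Combining this with \eqref{eq:Q} and \eqref{eq:Z} gives
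\[
\E_i[Q_{i+1}] \leq Q_i + 2h\, \pi_i(S^c) \langle p_i, u_i \rangle + 2h^2 \leq \big(1 + \gamma (Z_{i+1} - Z_i)\big) Q_i + 2h^2 \,.
\]
Therefore, for $i < \sigma$,
\begin{align}
\E_i\big[Q_{i+1} e^{-\gamma Z_{i+1}}\big] \leq Q_i e^{-\gamma Z_i} + 2h^2 e^{-\gamma Z_{i+1}} \,.
\label{eq:super}
\end{align}
For $i < \sigma$ we also have $\pi_i(S^c) e^{Z_i} = k^\star \exp(\bar\theta_i(S))/W_i \in [k^\star/(ek),\, k^\star/d]$.
By \eqref{eq:Z} there are thus constants $0 < c_2 \leq C_2$, independent of $\alpha$, such that
\[
1 + c_2 h i \leq e^{Z_i} \leq 1 + C_2 h i \qquad \text{for all } i \leq \sigma \,.
\]
Summing \eqref{eq:super} up to $\min(\sigma, n)$ and using $Q_0 = 0$ and $Q_\sigma > \rho^2$, we obtain
\[
\bbP(\sigma \leq n) \leq \frac{2h^2}{\rho^2} \sum_{i=1}^n \Big(\frac{1 + C_2 hn}{1 + c_2 hi}\Big)^{\gamma}
\leq \frac{2h^2}{\rho^2} \sum_{i=1}^n \Big(\frac{C_2 n}{c_2 i}\Big)^{\gamma}
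\leq \frac{2 C_2 \eta^2 \alpha^2}{c_2 \rho^2 (1 - \gamma)} \,.
\]
Choose $\alpha$ so that this is at most $\delta/2$.
By Jensen's inequality and $Z_i \geq 0$, we always have $\pi_i(S) \geq d/k \geq 1/2$.
So with probability at least $1 - e^{-n/16}$, the number $i$ of paid rounds among the first $n$ rounds lies in $[n/4, n]$.
If in addition $\sigma > n$, then $e^{Z_i} \geq c_2 hn/4 \geq c\sqrt n$. This proves the lemma when $e^{-n/16} \leq \delta/2$.
For the remaining $n$ it follows from $Z_i \geq 0$ after decreasing $c$.

\section{Proof of Lemma~\ref{lem:convert}}\label{sec:convert}

\paragraph{Part (i)}
Condition on the first $n$ rounds. Let $b$ be an optimal action whose logit $w = \theta_{n+1,b}$ is largest among the optimal actions,
and let $\Phi = \sum_a \max(0, \theta_{n+1,a} - w)$. The set $\{a : \theta_{n+1,a} > w\}$ has some size $j \leq d$.
If $j = 0$, then $\Phi = 0$. Otherwise Lemma~\ref{lem:range}(ii) gives $\Phi \leq j L_j$. It therefore suffices to show that $T \leq C e^\Phi$ with probability at least $1 - \delta$.

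Let $I = \{t : n < t < n+T\}$ and $D_t = \theta_{t+1,b} - \theta_{t,b}$.
For $t \in I$ we have $\E_{t-1}[D_t] = \eta \pi_{t,b} (\nu_1 - v_t) \geq \eta \pi_{t,b} \Dmin/2$ and $\E_{t-1}[D_t^2] \leq \eta^2 \pi_{t,b}$.
Put $\lambda = \min(1, \Dmin/(4\eta))$ and $X_t = \exp(\lambda(w - \theta_{t,b}))$. Since $e^x \leq 1 + x + x^2$ for $|x| \leq 1$,
\[
\E_{t-1}[X_{t+1}] \leq X_t - \frac{\lambda \eta \Dmin}{4} X_t \pi_{t,b} \qquad \text{for } t \in I \,.
\]
As $X_{n+1} = 1$, the maximal inequality for nonnegative supermartingales and Markov's inequality show that, with probability at least $1 - \delta$,
both $\sup_{t \in I} X_t \leq 2/\delta$ and $\sum_{t \in I} X_t \pi_{t,b} \leq 8/(\lambda\eta\Dmin\delta)$. On this event,
\begin{align}
\sum_{t \in I} \frac{e^w}{W_t} = \sum_{t \in I} X_t^{1/\lambda} \pi_{t,b} \leq C \,.
\label{eq:clock}
\end{align}
Each logit satisfies $\theta_{t+1,a} \geq \theta_{t,a} - \eta\pi_{t,a}$, so $\exp(w - \theta_{t+1,a}) \leq \exp(w - \theta_{t,a}) + e^\eta e^w/W_t$.
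By \eqref{eq:clock}, the numbers $\theta_{t,a} - \min(w, \theta_{n+1,a})$ are then at least $-C$ for all $a$ and $t \in I$.
Their sum over $a$ equals $\Phi$, so each is at most $\Phi + kC$.
Hence $e^w / W_t \geq c e^{-\Phi}$ for $t \in I$, and \eqref{eq:clock} gives $T - 1 = |I| \leq C e^\Phi$.

\paragraph{Part (ii)}
Let $N = \lfloor \alpha (\Gamma/\log^2 n)^d \rfloor \leq n^d$, where $\alpha \in (0,1]$ is chosen below.
We may assume that $\Gamma > 2k$ and $N \geq 1$, since otherwise the claim follows from $T \geq 1$ for small enough $c$.
Let $\tau$ be the first round after $n$ in which an optimal action is played.
Until then $\theta_t(S_d)$ does not fall and no optimal logit rises.
By the first inequality in \eqref{eq:G} with $S = S_d$, on the event $E$,
\[
\pi_t^\star \leq \frac{k}{\Gamma}\, q_t^{1 - 1/d} < \frac12 \qquad \text{for } n < t \leq \tau \,.
\]
Thus $E$ and $\tau > n+N$ together imply $T \geq N+1$. Moreover,
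\[
\bbP(E \text{ and } \tau \leq n+N) \leq \frac{k}{\Gamma}\, \E\Big[\sum_{t=n+1}^{n+N} q_t^{1-1/d}\Big]
\by{a}{\leq} \frac{k N^{1/d}}{\Gamma} \Big(\E\Big[\sum_{t=n+1}^{n+N} q_t\Big]\Big)^{1 - 1/d}
\by{b}{\leq} C \alpha^{1/d} \,,
\]
where (a) is H\"older's inequality. For (b), we have $v_t \geq \nu_k > 0$ in the single phase $n+1,\ldots,n+N$, so Lemma~\ref{lem:budget} bounds the last expectation by $C\log^2 n$.
Choosing $\alpha$ with $C\alpha^{1/d} \leq \delta$ completes the proof.

\section{Related work and discussion}

Most of the theory for Algorithm~\ref{alg:pg} concerns a fixed bandit. \citet{mei23} identified $1/t$ as the limit on how fast the action probabilities decay.
\citet{mei24} and \citet{robertson25} proved convergence for every learning rate, with the latter also showing that every action is played infinitely often.
Regret bounds are given by \citet{baudry25}, \citet{L26a,L26b} and \citet{jia26}.
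That softmax policies adapt slowly to changing rewards was observed by \citet{hennes20} and \citet{garg22}, who proposed other updates.
For exact gradients, \citet{mei20} showed that leaving a bad initialisation can take time inversely proportional to the probability of the optimal action.
See also \citet{mei26}, and \citet{li21} for Markov decision processes.
We are not aware of earlier work on the most extreme policies that $n$ rounds of rewards can produce.

Several ingredients above are borrowed. The potentials in Lemma~\ref{lem:range} extend to sets of actions the potential $\exp(-\theta_{t,a})$ that \citet{L26a,L26b} combines with conservation of the logits.
The tendency of a near-tie to be amplified while worse actions are eliminated, which Lemma~\ref{lem:single} has to control, drives the lower bound of \citet{L26a}.
The result closest to Theorem~\ref{thm:recovery} is by \citet{jia26}. In the diffusion model with a unique optimal action and $\eta = O(\Dmin/k)$, they bound the regret from an initial
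policy $\pi$ using the potential $\prod_{a > 1}(1 + C\pi_a/\pi_1)$. Up to constants this is our $e^\Phi$, and they also use small exponents to handle large learning rates.
Lemma~\ref{lem:convert}(i) is a variant of those ideas and serves here only as a tool.
Inserting the logit bounds of \citet{L26b} into their potential gives order $n^k$ regardless of $m$, whereas Theorem~\ref{thm:recovery} gives the tight exponents in both $n$ and $m$.

\paragraph{Harmonic numbers}
The recursion $U_j \leq U_{j+1} + L_j/(j+1)$ is that of the classical harmonic stack of blocks overhanging a table \citep[see][]{paterson09}.
The average of the $j$ largest logits plays the role of the centre of mass of the top $j$ blocks.
Lemma~\ref{lem:range} does not depend on how $A_t$ is chosen. Taking $Y_t = 1$, it also applies to gradient descent on the logarithmic loss with an arbitrary sequence of labels.

\begin{remark}
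The proof of Theorem~1 of \citet{L26b} ends by bounding the sum of the optimal logits by $O(k \log n)$.
Lemma~\ref{lem:range}(i) bounds this sum by $k^\star (H_k - H_{k^\star}) \log(k e^{2\eta}(n+1))$.
With this substitution and no other change, the factor $\log k$ in that regret bound becomes $\log(2 + \log k)$.
\end{remark}

\paragraph{Small rewards}
The bandit in Lemma~\ref{lem:single} pays rewards of order $n^{-1/2}$. Equivalently, it pays rewards in $\{0,1\}$ while the learner uses a learning rate of order $n^{-1/2}$ for the first $n$ rounds.
Small means are necessary for this effect. If all means in the history are at least $v_0 > 0$, then Lemma~\ref{lem:budget} and H\"older's inequality give
$\E[B_j] \leq 1 + n^{1/j}(Cm\log^2(n)/v_0^2)^{1-1/j}$.
By Markov's inequality and Lemma~\ref{lem:convert}(i), with probability at least $1 - \delta$,
\[
T \leq C n \big(m \log^2(n) / v_0^2\big)^{d-1} \,.
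\]
For fixed $v_0$, recovery after a bounded number of changes then takes $\tilde O(n)$ rounds, because sampling noise destroys the ties before they can do harm.

\paragraph{Limitations}
The bounds in Theorems~\ref{thm:phases} and \ref{thm:recovery} match only up to logarithmic factors, and we have not optimised the dependence of the constants on $k$, $\eta$, $\delta$ or $\nu$.
When $m < C_0 \log n$, we do not determine the smallest reachable probability, nor the recovery time if $k^\star \geq k/2$.
Lastly, the history in Lemma~\ref{lem:stack} reacts to the learner's actions. We do not know whether reward distributions fixed in advance can attain the exponent $H_{k-1}$.

\end{document}
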